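\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{mainthm}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem}{Problem}
\newtheorem*{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\keywords{Phase retrieval, LCA groups, short-time Fourier transform, uniformly discrete sets.}
\subjclass[2020]{43A70, 42C15, 94A20}

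\begin{document}

\title[Phase retrieval on all second countable LCA groups]{Phase retrieval from uniformly discrete samples on all second countable LCA groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every second countable locally compact abelian group $G$ admits a window and a uniformly discrete subset of $G\times\wh G$ on which the modulus of the short-time Fourier transform determines every function in $L^2(G)$ up to a global phase. No support condition is imposed, and second countability is necessary. The sampling set can be taken to be a Cartesian product when $G$ has a Euclidean factor, but not in general.
\end{abstract}

\maketitle

\section{Introduction}

In ptychography and related imaging techniques, a detector records intensities and loses phases. It also has finite resolution, so its measurements cannot be taken arbitrarily close to one another. We ask on which groups a signal can be recovered despite both restrictions.

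Let $G$ be a locally compact abelian (LCA) group with dual $\wh G$. Given a window $g\in L^2(G)$, the short-time Fourier transform (STFT) of $f\in L^2(G)$ is
$$V_gf(x,\xi)=\int_G f(t)\,\overline{g(t-x)}\,\overline{\xi(t)}\,{\rm d}m_G(t),\qquad (x,\xi)\in G\times\wh G.$$
A subset $S$ of an LCA group is \emph{uniformly discrete} if some neighborhood of $0$ contains no difference of two distinct points of $S$.

\begin{problem}
Find a window $g$ and a uniformly discrete set $S\subseteq G\times\wh G$ such that, for $f,h\in L^2(G)$, the equality $|V_gf|=|V_gh|$ on $S$ forces $f=ch$ with $|c|=1$. Whenever this implication holds, we say that $(g,S)$ does phase retrieval in $L^2(G)$.
\end{problem}

For $G=\R$, lattices are never a solution \cite{AW,GL1}, although they suffice for functions supported in a fixed compact set \cite{GLS}. Uniqueness in all of $L^2$ was first obtained on sets that are not uniformly discrete \cite{GL2,GLR}. The problem for $\R^d$ was solved recently by de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT}, for every window that is a Gaussian times a non-zero polynomial. Their proof relies on polyanalytic Fock spaces and a Remez inequality.

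On other groups, recovery from the unsampled modulus is studied in \cite{BF,CLX}. The closest work to ours is that of Accomazzo, Carando, Nores, Paternostro and Velazquez \cite{ACNPV}. They consider $G=\R^d\times G_1\times\dots\times G_n$, with each $G_i$ non-compact and containing a compact open subgroup $H_i$, and a compact set $K\subseteq G$. They assume that each $G_i$ is discrete or dually expansible, or else that $K$ projects into $H_i$. Their main theorem gives a continuous window and a uniformly discrete set $\Lambda\times\Gamma$, depending on $K$, that do phase retrieval in $L^2(K)$. They leave open whether the whole of $L^2(G)$ can be reached \cite[Section 5]{ACNPV}.

We remove both the support condition and the structural hypotheses.

\begin{mainthm}
For an LCA group $G$ the following are equivalent.
\begin{enumerate}
\item[(1)] $G$ is second countable.
\item[(2)] There are a continuous window $g\in L^2(G)$ and a uniformly discrete set $S\subseteq G\times\wh G$ such that $(g,S)$ does phase retrieval in $L^2(G)$.
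\item[(3)] There is $g\in L^2(G)$ such that $(g,G\times \wh G)$ does phase retrieval in $L^2(G)$.
\end{enumerate}
If these hold and $G\simeq\R^d\times G_0$ with $d\geq1$, then one can take $S=\Lambda\times\Gamma$ in {\rm (2)}.
\end{mainthm}

The theorem applies, for instance, to $\mathbb Q_p$, $\mathbb F_p((t))$, the adeles, all countable discrete abelian groups and all compact metrizable ones. In contrast with \cite{DGLT}, the window is not prescribed. It is built together with $S$ by a sequence of small perturbations, each of which rules out a ball of pairs $(f,h)$. We make no claim of stability.

When $G\times\wh G$ contains a discrete copy of $\Z$, a spectral gap allows us to move sampling points far apart. The main work concerns the remaining groups, such as $\mathbb Q_p$ and $\mathbb F_p((t))$. There we add a small, distant piece to the window, so that distant samples see the main part of $f$. The same samples see the tail of $f$ through the old window, and this contribution may be much larger. We show that it cannot conceal the difference between $f$ and $h$. For most groups a random piece achieves this. Groups such as $\mathbb F_2((t))$ need a separate algebraic argument.

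We also show that product sets cannot be used in Theorem A for all groups, while for compactly supported functions they can be used on every non-compact second countable group.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:tools} contains the limiting procedure and the three perturbation arguments, from which Theorem A is deduced in Section \ref{sec:proof}. Product sets are discussed in Section \ref{sec:limit}.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{HR} for duality and structure theory. Write $P=G\times\wh G$, and let $\pi(x,\xi)f(t)=\xi(t)f(t-x)$, so that $V_gf(z)=\langle f,\pi(z)g\rangle$. The operator $\pi(z)\pi(w)$ is a unimodular multiple of $\pi(z+w)$, and
$$\pi(z)\pi(w)=\sigma(z,w)\pi(w)\pi(z),\qquad \sigma((x,\xi),(x',\xi'))=\xi(x')\overline{\xi'(x)}.$$
The bicharacter $\sigma$ identifies $P$ with its dual. The annihilator of $E\subseteq P$ with respect to $\sigma$ is denoted by $E^\circ$.

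Let $Af(p)=\langle\pi(p)f,f\rangle$ be the ambiguity function of $f$. Moyal's identity gives
\begin{equation}\label{eq:amb}
\int_P\sigma(p,z)|V_gf(z)|^2\,{\rm d}z=Af(p)\overline{Ag(p)}.
\end{equation}
In particular, $Af=Ah$ exactly when $f$ and $h$ agree up to a global phase. We write $xy^*$ for the operator $v\mapsto\langle v,y\rangle x$, and for an operator $Q$ we put
$$\Delta_gQ(z)=\langle Q\pi(z)g,\pi(z)g\rangle .$$
Thus $\Delta_g(ff^*-hh^*)=|V_gf|^2-|V_gh|^2$.

\begin{definition}
We call $P$ \emph{periodic} if each of its elements generates a relatively compact subgroup.
\end{definition}

By Weil's lemma, a non-periodic $P$ contains a discrete infinite cyclic subgroup. For the rest of this section, let $P$ be periodic. The structure theorem then provides a compact open subgroup $H\subseteq G$. We normalize $m_G(H)=1$ and put
$$L=H\times H^\perp=L^\circ,\qquad \chi=\chi_H .$$
We have $\pi(u)\chi=\chi$ for $u\in L$, and $(\pi(z_i)\chi)_i$ is an orthonormal basis of $L^2(G)$ for every section $(z_i)$ of $P/L$. Changing the section only changes the phases of the basis vectors. Let $\|g\|_*$ be the $\ell^1$ norm of the coefficients of $g$ in this basis. If it is finite, $g$ is continuous. Expanding $g-\chi$ and using the triangle inequality, we get for every section
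\begin{equation}\label{eq:riesz}
\Big(\sum_i|V_gf(z_i)|^2\Big)^{1/2}\geq(1-\|g-\chi\|_*)\|f\| .
\end{equation}

\begin{definition}
A \emph{block} is a compact subgroup $B\subseteq P$ containing $L$. We let $\calH_B$ be the span of $\pi(B)\chi$, and $\Pi_B$ the orthogonal projection onto it.
\end{definition}

Every compact subset of $P$ lies in a block. If $m=[B:L]$, then $\dim\calH_B=m=[L:B^\circ]$, and $\pi(B^\circ)$ acts trivially on $\calH_B$. Also, $\pi(w)\calH_B\perp\calH_B$ for $w\notin B$. On a compact open set we always use Haar measure normalized to have mass one, and $\E_z$ denotes the corresponding average. Moyal's identity becomes
\begin{equation}\label{eq:moyal}
\E_{z\in B}|V_gf(z)|^2=\frac{\|\Pi_Bf\|^2\|g\|^2}{m},\qquad g\in\calH_B .
\end{equation}

\begin{lemma}\label{lem:rank}
{\rm (i)} Let $Z\subseteq B$ have measure $t$, and let $q_z$, $z\in Z$, be non-zero vectors in an $r$-dimensional subspace of $\calH_B$. Then the vectors $\pi(z)^*q_z$ span a space of dimension at least $tm/r$.

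{\rm (ii)} Let $\xi_1,\dots,\xi_k$ be distinct characters of a compact abelian group, and let $Z$ be a subset of measure $t$. Then the vectors $(\xi_1(z),\dots,\xi_k(z))$, $z\in Z$, span a space of dimension at least $tk$.
\end{lemma}

\begin{proof}
Let $R$ be the projection onto the span. In (i), let $F$ be the projection onto the given subspace. The non-negative function $\tr(R\pi(z)^*F\pi(z))$ is at least $1$ on $Z$, and its mean is $r\tr R/m$ by \eqref{eq:moyal}. In (ii), the function $\|R(\xi_j(z))_j\|^2$ equals $k$ on $Z$ and has mean $\tr R$.
\end{proof}

\section{Main tools: successive perturbations of the window}\label{sec:tools}

Throughout this section $G$ is second countable. We say that $(g,S)$ \emph{distinguishes} a set $\calK\subseteq L^2(G)\oplus L^2(G)$ if no $(f,h)\in\calK$ satisfies $|V_gf|=|V_gh|$ on $S$. A \emph{ball} is a closed ball of positive radius in this Hilbert space.

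\begin{lemma}\label{lem:compact}
If $(g,S)$ distinguishes a ball $\calK$, there is a finite set $S'\subseteq S$ such that $(g',S')$ distinguishes $\calK$ for all $g'$ in an $L^2$ neighborhood of $g$.
\end{lemma}

\begin{proof}
The ball is weakly compact, and $|V_gf(z)|-|V_gh(z)|$ is weakly continuous in $(f,h)$. Hence, for some finite $S'$, the quantity $\max_{z\in S'}\big||V_gf(z)|-|V_gh(z)|\big|$ has a positive minimum on $\calK$. This quantity is Lipschitz in $g$, uniformly on $\calK$.
\end{proof}

Fix a Banach space $\calB$ continuously embedded in $L^2(G)$, a non-empty set $\calW\subseteq\calB$, and a family $\calS$ of finite subsets of $P$.

\begin{definition}
A ball $\calK$ is \emph{removable} if for every $g\in\calW$ and every compact $C\subseteq P$ there are $g'\in\calW$, arbitrarily close to $g$ in $\calB$, and $S'\in\calS$, disjoint from $C$, such that $(g',S')$ distinguishes $\calK$.
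\end{definition}

It is essential that the ball be chosen before $g$ and $C$.

\begin{proposition}\label{prop:glue}
Suppose that each point of $\calX\subseteq L^2(G)\oplus L^2(G)$ is the center of a removable ball, and let $U\subseteq P$ be compact. Then there are $g$ in the closure of $\calW$ in $\calB$ and sets $S_n\in\calS$, with $S_n\cap(S_k+U)=\emptyset$ for $k<n$, such that $(g,\bigcup_nS_n)$ distinguishes $\calX$.
\end{proposition}

\begin{proof}
By separability, countably many removable balls $\calK_1,\calK_2,\dots$ cover $\calX$. Start from any $g_0\in\calW$. Recursively choose $(g_n,S_n)$ distinguishing $\calK_n$, with $S_n$ disjoint from $\bigcup_{k<n}(S_k+U)$ and
$$\|g_n-g_{n-1}\|_{\calB}\leq2^{-n}\min(1,\delta_1,\dots,\delta_{n-1}).$$
Here $\delta_k>0$ is given by Lemma \ref{lem:compact}, so that $(g',S_k)$ distinguishes $\calK_k$ whenever $\|g'-g_k\|_{\calB}\leq\delta_k$. The limit $g$ satisfies all these inequalities.
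\end{proof}

We now produce removable balls in three situations.

\subsection{Non-periodic phase spaces}

The use of spectral gaps to obtain sparse uniqueness sets goes back to Landau \cite{La} and was developed by Olevskii and Ulanovskii \cite{OU}. We apply this idea to $|V_gf|^2$.

\begin{theorem}\label{thm:nonper}
If $P$ is not periodic, then condition {\rm (2)} of Theorem A holds. If $G=\R^d\times G_0$ with $d\geq1$, it holds with a product set.
\end{theorem}

\begin{proof}
For the first assertion let $r=1$, and let $w_1$ generate a discrete infinite cyclic subgroup. For the second let $r=2$, $w_1=(x_0,0)$ and $w_2=(0,\xi_0)$, where $x_0$ is the first unit vector of $\R^d$ and $\xi_0(x)=e^{2\pi ix_1}$. The unitaries $W_j=\pi(w_j)$ commute. Their joint spectral measure $E$ on $\mathbb T^r$ satisfies
$$\pi(p)E(O)\pi(p)^*=E(\rho(p)O),\qquad\rho(p)=(\sigma(w_j,p))_{j\leq r}.$$
Since $\rho$ has dense range, $E$ has full support.

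Let $J$ be the open upper half circle. Let $\calW$ be the linear span of the functions $\varphi(W_1,\dots,W_r)y$ with $\varphi\in\calC_c^\infty(J^r)$ and $y\in\calC_c(G)$. It is dense in the range of $E(J^r)$. As $\varphi$ has an absolutely convergent Fourier series, $\calW$ lies in the Banach space $\calB$ of bounded continuous functions in $L^2(G)$.

Suppose that $f_*,h_*$ do not agree up to a global phase. The subgroups $\{w_j\}^\circ$ are not open, so the closed sets $\{p:\sigma(w_j,p)=-1\}$ are nowhere dense. Choose $p$ outside them with $Af_*(p)\neq Ah_*(p)$, and a ball $\calK$ centered at $(f_*,h_*)$ on which $Af(p)\neq Ah(p)$. Since $J^r$ meets $\rho(p)J^r$, the form $\langle\pi(p)y,y'\rangle$ does not vanish identically on $\calW$. By polarization, $Ay(p)\neq0$ for some $y\in\calW$. Given $g\in\calW$, there are therefore arbitrarily small real $t$ for which $g'=g+ty$ has $Ag'(p)\neq0$. By \eqref{eq:amb} and Lemma \ref{lem:compact}, $g'$ and some finite set distinguish $\calK$.

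It remains to spread out this set. For fixed $z,j$ and $f$, the numbers $\langle\pi(z)^*f,W_j^ng'\rangle$ are the Fourier coefficients of a measure supported in a compact subset of $J$. Hence
$$|V_{g'}f(z+nw_j)|^2-|V_{g'}h(z+nw_j)|^2,\qquad n\in\Z,$$
are the Fourier coefficients of a measure that vanishes near $-1$. If they are zero for $|n|\geq n_0$, this measure is a trigonometric polynomial, so it is zero. Together with Lemma \ref{lem:compact}, this gives the following rule. In a finite set that distinguishes $\calK$ with $g'$, any subset $S_0$ may be replaced by $S_0+Nw_j$, for a suitable finite set $N\subseteq\{|n|\geq n_0\}$, with $n_0$ as large as we wish.

If $r=1$, fix a compact symmetric neighborhood $U$ of $0$ with $U\cap\Z w_1=\{0\}$. Apply the rule to each of the original points in turn. We obtain a finite set that avoids a given compact set and has no non-zero difference in $U$. Proposition \ref{prop:glue} finishes the proof.

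If $r=2$, start with a finite product set. Apply the rule with $w_1$ to each slice $\{x\}\times\Gamma$, and then with $w_2$ to each slice $\Lambda\times\{\xi\}$. This yields a product set whose factors are separated by fixed neighborhoods of $0$ and avoid given compact subsets of $G$ and $\wh G$. In the recursion of Proposition \ref{prop:glue} we may thus take $S_n=\Lambda_n\times\Gamma_n$ with $\bigcup\Lambda_n$ and $\bigcup\Gamma_n$ uniformly discrete. The product of these two unions is the required set.
\end{proof}

\subsection{Sampling in periodic phase spaces}\label{sub:per}

From now until the end of the section, $P$ is periodic and not compact. We use the norm $\|\cdot\|_*$ on $\calB=\{g:\|g\|_*<\infty\}$, and the set
$$\calW=\{g:\ g\in\calH_B\text{ for some block }B,\ \|g-\chi\|_*<\tau\},$$
where $\tau\leq1/2$ is the absolute constant of Lemma \ref{lem:random} below.

It is enough to distinguish linearly independent pairs. Indeed, we can afterwards add one point in each coset of $L$ that $S$ misses. By \eqref{eq:riesz}, $V_gf$ then vanishes on $S$ only for $f=0$. So a dependent pair with equal moduli on $S$ agrees up to a global phase.

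The next lemma passes from separated samples to most points of a region. It is a stratified form of the $\varepsilon$-net argument \cite{HW}. Sampling arguments of this type were applied to $|F|^2-|G|^2$ in \cite[Section 2]{DGLT}.

\begin{lemma}\label{lem:net}
For every $\eta>0$ there is $M(\eta)$ with the following property. Let $\Omega$ be a union of $N$ cosets of $L$, and let $g\in\calW$ be such that $\pi(\Omega)g$ spans a space of dimension at most $2N$. Let $L_0\subseteq L$ be an open subgroup of index $M\geq M(\eta)$. Then there is $S\subseteq\Omega$, with one point in each coset of $L_0$ in $\Omega$, such that $|V_gf|=|V_gh|$ on $S$ implies $|V_gf|=|V_gh|$ outside a subset of $\Omega$ of measure at most $\eta$.
\end{lemma}

\begin{proof}
Consider the sets $T=\{z\in\Omega:|V_gf(z)|\neq|V_gh(z)|\}$ of measure greater than $\eta$. They are unions of cosets of a fixed open subgroup, so there are finitely many. Form $S$ and $S'$ by drawing two independent uniform points from each of the $MN$ cosets of $L_0$, one for each set. For fixed $T$, the variable $\#(T\cap S')$ has mean at least $\eta MN$ and variance at most its mean. Suppose that the conclusion fails and $\eta M\geq8$. Then, by Chebyshev's inequality, with probability at least $1/2$ some $T$ misses $S$ and contains at least $\eta MN/2$ points of $S'$.

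Now condition on the unordered pairs of points. For fixed $T$, this event has probability at most $2^{-\eta MN/2}$, and it depends only on $T\cap(S\cup S')$. These intersections are determined by the zero patterns of $2MN$ quadratic polynomials in $8N$ real variables. By \cite{RBG}, $n$ polynomials of degree at most $D$ in $k$ variables have at most $\binom{nD+k}{k}$ zero patterns. Thus
$$\frac12\leq\binom{4MN+8N}{8N}2^{-\eta MN/2}\leq\Big(\big(e(M+2)/2\big)^8\,2^{-\eta M/2}\Big)^N .$$
For large $M$ this is false for every $N\geq1$.
\end{proof}

\subsection{Random perturbations}

Write $2P=\{2z:z\in P\}$.

\begin{theorem}\label{thm:random}
If $P$ is periodic and $2P$ is not relatively compact, then condition {\rm (2)} of Theorem A holds.
\end{theorem}

The key point is that a window close to $\chi$ cannot reproduce the moduli given by a random window, however large the signal to which it is applied.

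\begin{lemma}\label{lem:random}
There are absolute constants $\beta,\tau\in(0,1/2]$ and $m_0$ with the following property. Let $B$ be a block with $m=[B:L]\geq m_0$, and let $g\in\calH_B$ satisfy $\|g-\chi\|_*\leq\tau$. Let $\phi\in\calH_B$ be a unit vector with $|V_\chi\phi|^2\leq2/3$, and let $\gamma$ be a standard complex Gaussian vector in $\calH_B$. With probability at least $3/4$, we have $\|\gamma\|^2\leq2m$ and
$$|V_g\psi|\neq|V_\gamma\phi'|\quad\text{on a subset of $B$ of measure greater than }\beta$$
for all $\psi,\phi'\in\calH_B$ with $\|\phi'-\phi\|\leq\tau$.
\end{lemma}

\begin{proof}
For $(z,u)\in B\times L$ put $X=|V_\gamma\phi(z)|$, $X'=|V_\gamma\phi(z+u)|$ and
$$I(z,u)=\big[\min(|X-X'|,1),\ \min(X+X',1)\big].$$
For $\kappa:B\times L\to[0,1]$ define
$$\Phi(\gamma,\kappa)=\E_{z,u}\operatorname{dist}\big(\kappa(z,u),I(z,u)\big).$$
This is $1$-Lipschitz in $\kappa\in L^1$ and, by \eqref{eq:moyal}, $2/\sqrt m$-Lipschitz in $\gamma$.

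\emph{A fixed $\kappa$.} If $\phi_i$ are the coefficients of $\phi$, then $\E_u|A\phi(u)|^2=\sum|\phi_i|^4\leq2/3$. Hence $|A\phi(u)|^2\leq5/6$ on at least a fifth of $L$. The variables $X,X'$ are the moduli of two standard complex Gaussians whose correlation has modulus $|A\phi(u)|$. For such $u$, each of the events $I\subseteq[0,1/4]$ and $I=\{1\}$ therefore has probability bounded below by an absolute constant. So the expectation of $\Phi(\gamma,\kappa)$ is at least $5c$, for an absolute constant $c>0$ and every $\kappa$. Gaussian concentration gives
\begin{equation}\label{eq:conc}
\mathbb P\big(\Phi(\gamma,\kappa)<4c\big)\leq e^{-c^2m/4}.
\end{equation}

\emph{An entropy bound.} Let $\beta\leq c/2$ be small, to be fixed below. Put $K=\sqrt{8/\beta}$ and $\tau=c/(16K)$. Let $\mathcal F$ be the class of functions
$$\kappa_\psi(z,u)=\min\big(|V_{g-\pi(u)g}\psi(z)|,1\big),$$
where $\psi\in\calH_B$ satisfies $|V_g\psi|\leq K$ outside a set of measure $2\beta$. We claim that $\mathcal F$ has a $c$-net in $L^1$ with at most $e^{c^2m/8}$ elements.

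Take a finite $c$-separated family in $\mathcal F$. Choose a section $z_1,\dots,z_m$ of $B/L$ at random. By Markov's inequality, there is a choice for which at least half of the family satisfies $|V_g\psi(z_i)|\leq K$ for all $i$ outside a set $Y=Y(\psi)$ of size $\lfloor4\beta m\rfloor$. Fix $Y$. By \eqref{eq:riesz}, the map $\psi\mapsto(V_g\psi(z_i))_i$ is an isomorphism of $\calH_B$ onto $\mathbb C^m$ whose inverse has norm at most $2$. Splitting the coordinates according to $Y$, we write $\psi=\psi'+\psi''$, where $\psi'$ lies in a fixed space $E_Y$ of dimension $\#Y$ and $\|\psi''\|\leq2K\sqrt m$. Since $\|g-\pi(u)g\|\leq2\tau$, equation \eqref{eq:moyal} gives
$$\|\kappa_\psi-\kappa_{\psi'}\|_1\leq4\tau K=c/4 .$$
The functions $\kappa_{\psi'}$ are thus $c/2$-separated.

For fixed $z,u,t$, the condition $\kappa_{\psi'}(z,u)>t$ is either trivial or a quadratic inequality in the $2\#Y$ real coordinates of $\psi'$. By Warren's bound \cite{Wa}, $n\geq k$ quadratic polynomials in $k$ variables have at most $(Cn/k)^k$ sign patterns. So the subgraphs of the functions $\kappa_{\psi'}$, $\psi'\in E_Y$, form a class of VC dimension $D\leq C\beta m$. By Haussler's theorem \cite{Ha}, an $\varepsilon$-separated set in $L^1$ of $[0,1]$-valued functions from such a class has at most $e(D+1)(2e/\varepsilon)^D$ elements. Our family therefore has at most
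$$2\binom{m}{\lfloor4\beta m\rfloor}(C/c)^{C\beta m}$$
elements, with $C$ absolute. This is at most $e^{c^2m/8}$ for a small absolute $\beta$ and large $m$. A maximal separated family is the claimed net.

\emph{Conclusion.} By \eqref{eq:conc} and the claim, for large $m$ we have with probability at least $3/4$ that $\|\gamma\|^2\leq2m$ and $\Phi(\gamma,\kappa)\geq3c$ for all $\kappa\in\mathcal F$. Suppose that $|V_g\psi|=|V_\gamma\phi'|$ outside a set of measure $\beta$. Since $\E_z|V_\gamma\phi'|^2\leq8$, we have $\kappa_\psi\in\mathcal F$. Outside a set of pairs $(z,u)$ of measure $2\beta$, the triangle inequality puts $\kappa_\psi(z,u)$ in the interval $I(z,u)$ formed with $\phi'$ in place of $\phi$. Using \eqref{eq:moyal} once more, $\Phi(\gamma,\kappa_\psi)\leq2\beta+2\sqrt2\,\tau<3c$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Put $\eta=\beta/6$. Fix an open subgroup $L_0\subseteq L$ of index at least $M(\eta)$, for instance the annihilator of a large block. Let $\calS$ consist of the finite sets with at most one point in each coset of $L_0$. By Proposition \ref{prop:glue} with $U=L$, it suffices to find a removable ball around each independent pair $(f_*,h_*)$.

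\emph{The ball.} There is a unit vector $\phi_*=\lambda_1f_*+\lambda_2h_*$ with $|V_\chi\phi_*|^2\leq1/2$. Indeed, suppose that a unit vector of the span has a coefficient of squared modulus above $1/2$. Move along the unit sphere of the span toward a vector for which this coefficient vanishes, and stop when its squared modulus is $1/2$.

Let $(\zeta_1,\zeta_2)$ be a centered complex Gaussian vector whose covariance is the Gram matrix of $f_*,h_*$. It has a density, so there is $\delta>0$ with $\mathbb P(||\zeta_1|-|\zeta_2||\leq\delta)<\beta/16$. Let $\calK$ be the ball centered at $(f_*,h_*)$ of radius $\varrho$, where
$$3\varrho/\delta\leq\beta/4,\qquad(|\lambda_1|+|\lambda_2|)\varrho\leq\tau/2 .$$

\emph{The perturbation.} Given $g\in\calW$ and a compact $C$, take a large block $B\supseteq C$ with $g\in\calH_B$. If $B$ is large enough, $\phi=\Pi_B\phi_*/\|\Pi_B\phi_*\|$ satisfies the hypotheses of Lemma \ref{lem:random}, and $\phi'=\Pi_B(\lambda_1f+\lambda_2h)$ is within $\tau$ of $\phi$ for all $(f,h)\in\calK$.

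For $z\in B$, the covariance of $(V_\gamma f_*(z),V_\gamma h_*(z))$ is the Gram matrix of $\Pi_Bf_*,\Pi_Bh_*$. For large $B$, Markov's inequality thus shows that, with probability at least $3/4$, we have $||V_\gamma f_*|-|V_\gamma h_*||>\delta$ outside a set of measure $\beta/4$. Fix $\gamma$ for which this and the conclusion of Lemma \ref{lem:random} hold. For $(f,h)\in\calK$, the mean of $|V_\gamma(f-f_*)|+|V_\gamma(h-h_*)|$ is at most $3\varrho$ by \eqref{eq:moyal}. Hence
\begin{equation}\label{eq:differ}
|V_\gamma f|\neq|V_\gamma h|\quad\text{outside a subset of $B$ of measure }\beta/2 .
\end{equation}

Choose $w$ with $2w\notin B$, and put $g'=g+\varepsilon\pi(w)^*\gamma$ with $\varepsilon>0$ small. The vectors $\pi(w+B)g'$ lie in $\pi(w)\calH_B+\calH_B$. So Lemma \ref{lem:net} applies to $\Omega=w+B$ and gives a set $S'\in\calS$ disjoint from $C$.

\emph{The pair $(g',S')$ distinguishes $\calK$.} Suppose that $(f,h)\in\calK$ has equal moduli on $S'$. Put $f'=\varepsilon^{-1}\Pi_B\pi(w)^*f$, and define $h'$ likewise. For $z\in B$,
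$$|V_{g'}f(z+w)|=\varepsilon\big|\overline{\sigma(z,w)}V_gf'(z)+V_\gamma f(z)\big| .$$
Thus $a(z)+2\Re\big(\overline{\sigma(z,w)}b(z)\big)=0$ outside a set of measure $\eta$, where
\begin{align*}
a&=|V_gf'|^2-|V_gh'|^2+|V_\gamma f|^2-|V_\gamma h|^2,\\
b&=V_gf'\,\overline{V_\gamma f}-V_gh'\,\overline{V_\gamma h}.
\end{align*}
On a coset of $B^\circ$ the functions $a,b$ are constant, while $\sigma(z,w)$ is equidistributed over $q$ points of the circle, where $q\geq3$ is the order of $w$ modulo $B$. A line meets a circle at most twice. So $a=b=0$ outside a set of measure $3\eta=\beta/2$.

Consider a point where $a=b=0$ and $|V_\gamma f|\neq|V_\gamma h|$. The equation $b=0$ gives
$$(V_gf',V_gh')=s\,(\overline{V_\gamma h},\overline{V_\gamma f})$$
for some $s\in\mathbb C$, and $a=0$ gives $|s|=1$. By \eqref{eq:differ}, the vector $\psi=\overline{\lambda_1}h'+\overline{\lambda_2}f'$ therefore satisfies $|V_g\psi|=|V_\gamma\phi'|$ outside a set of measure $\beta$. This contradicts the choice of $\gamma$.
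\end{proof}

\subsection{The dyadic case}

Suppose finally that $2P$ is relatively compact. The last argument fails, because $\sigma(z,w)$ now takes only two values on a coset of $B^\circ$. Note that $P$ has finite exponent. Indeed, $kP\subseteq L$ for some $k\geq1$, so $\sigma(kL,P)=\sigma(L,kP)=1$ and $k^2P=0$.

We first allow boundedly many sampling points to cluster. They will be separated in Section \ref{sec:proof}.

\begin{theorem}\label{thm:dyadic}
For every $n\geq1$ there is $M_n$ with the following property. If $G$ is infinite, $nG=0$ and $2P$ is relatively compact, then there are a continuous $g\in L^2(G)$ and a set $S$, with at most $M_n$ points in each coset of $L$, such that $(g,S)$ does phase retrieval in $L^2(G)$.
\end{theorem}

Let $B$ be a block, $m=[B:L]$, and let $L'\subseteq B$ be a subgroup with $(L')^\circ=L'$. By duality, $[B:L']=[L':B^\circ]=m$. The operators $\pi(u)$, $u\in L'$, commute. Let $\gamma\in\calH_B$ be a joint unit eigenvector. Up to a phase, $\pi(z)\gamma$ depends only on the coset $v=z+L'$, and different cosets give different joint eigenvalues. We obtain an orthonormal basis $(\gamma_v)_{v\in B/L'}$ of $\calH_B$. In this subsection, coordinates and supports refer to this basis.

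\begin{lemma}\label{lem:generic}
Fix a subspace $\calE\subseteq\calH_B$. Every $g$ outside a nowhere dense subset of $\calH_B$ has the following properties.
\begin{enumerate}
\item[(a)] Let $Q$ be a self-adjoint operator on $\calH_B$ of rank at most $4$, whose range is supported in a set of at most $m/100$ cosets. If $\Delta_gQ=0$ on at least half of $B$, then $Q=0$.
\item[(b)] Let $T:\calH_B\to\calE$ have rank at most $2$, and suppose that every non-zero vector in its range has at least $32$ non-zero coordinates. Then there are at most $64\dim\calE$ cosets $v$ such that $T\gamma_v\neq0$ and
$$\Re\langle T\pi(z)\gamma,\pi(z)g\rangle=0\quad\text{for at least half of the points }z\in v .$$
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions depend on $z$ only through the finite group $B/B^\circ$, so the exceptional windows form a semialgebraic set. It suffices to show that its interior is empty. If not, semialgebraic choice and the generic smoothness of semialgebraic maps \cite{BCR} give an open set of windows on which a counterexample depends smoothly on $g$, and on which all the finite data (supports, signs and zero sets) are constant. We differentiate at a point $g$ of this open set. Orthogonal complements are taken with respect to $\Re\langle\cdot,\cdot\rangle$.

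(a) Write the counterexample as $Q=\sum_{i\leq4}\pm x_ix_i^*$, with the $x_i$ supported in the given set. Let $E$ be the kernel of the differential of $g\mapsto(x_i)_i$. Then $\dim_\R E^\perp\leq8m/100$. Let $z$ be a zero of $\Delta_gQ$. If $q_z=Q\pi(z)g$ is non-zero, differentiating $\Delta_gQ(z)=0$ along $E$ gives $\pi(z)^*q_z\in E^\perp$. If $Q\pi(z)g=0$, differentiating this identity gives the same conclusion for any non-zero $q_z$ in the range of $Q$. Lemma \ref{lem:rank}(i) now gives $\dim_\R E^\perp\geq m/8$, a contradiction.

(b) Write $T=x_1y_1^*+x_2y_2^*$ with $x_i\in\calE$. Let $E$ be the kernel of the differential of $g\mapsto(x_1,x_2)$, so that $\dim_\R E^\perp\leq4\dim\calE$.

The supports of two independent vectors in the range of $T$ cover the joint support of the range. So, apart from at most one line, each vector in the range is non-zero on at least half of that joint support. Consequently there are a set $Y$ of $k\geq32$ cosets and a collection $\mathcal V$, containing at least half of the cosets counted in (b), such that for $v\in\mathcal V$ the vector $T\gamma_v$ is supported in $Y$ and has at least $k/2$ non-zero coordinates. Here $Y$ is either the joint support or the support of the exceptional line.

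For $v\in\mathcal V$, let $Z_v\subseteq v$ be the set where the equation in (b) holds. Let $N_v$ be the real span of the vectors $\pi(z)^*T\pi(z)\gamma$, $z\in Z_v$. These vectors are supported in $Y-v$. As $z$ moves in $v$, their coordinates are multiplied by distinct characters of $L'$. Lemma \ref{lem:rank}(ii) gives $\dim_\R N_v\geq k/4$. Differentiating along $\dot g\in E$, we find
$$\Re\langle\pi(z)^*T\pi(z)\gamma,\dot g\rangle=-\Re\sum_{i=1}^2\langle\pi(z)\gamma,\dot y_i\rangle\langle x_i,\pi(z)g\rangle,\qquad z\in Z_v .$$
The right side depends on $\dot g$ only through the two complex numbers $\langle\gamma_v,\dot y_i\rangle$. So the pairing between $N_v$ and $E$ has rank at most $4$, and $\dim_\R(N_v\cap E^\perp)\geq k/4-4\geq k/8$.

Let $R_v$ be the coordinate projection onto $Y-v$, and $R$ the real orthogonal projection onto $E^\perp$. Since $\sum_{v\in B/L'}R_v$ is $k$ times the identity,
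$$\frac k8\,\#\mathcal V\leq\sum_{v\in B/L'}\tr_\R(R_vR)=k\dim_\R E^\perp\leq4k\dim\calE .$$
Thus $2\#\mathcal V\leq64\dim\calE$, and $T$ is not a counterexample.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dyadic}]
Put $\eta=2^{-35}$ and $M_n=nM(\eta)+4n^{21}$. Let $\calS$ consist of the finite sets with at most $M_n$ points in each coset of $L$. As before, it suffices to find a removable ball around an independent pair $(f_*,h_*)$.

Choose $p$ with $Af_*(p)\neq Ah_*(p)$. Take a ball $\calK$ centered at $(f_*,h_*)$ so small that, for all sufficiently large blocks $B$ and all $(f,h)\in\calK$,
\begin{equation}\label{eq:ball}
A(\Pi_Bf)(p)\neq A(\Pi_Bh)(p),\qquad\|q-\Pi_Bq\|<2^{-10}\|\Pi_Bq\|
\end{equation}
for every $q=\lambda_1f+\lambda_2h$ with $(\lambda_1,\lambda_2)\neq0$. Let $g\in\calW$ and a compact set $C$ be given.

\emph{Step 1: a basis in which the signals are spread out.} Take a block $B_0$ containing $2P$, $C$ and $p$, with $g\in\calH_{B_0}$. Take it so large that \eqref{eq:ball} holds for all blocks containing it, and that $C+L$ has measure at most $\eta$ in $B_0$. Choose $\theta_1,\dots,\theta_{20}$ successively with
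$$2\theta_i\in B_0^\circ,\qquad\sigma(\theta_i,p)=\sigma(\theta_i,\theta_j)=1\ \ (j<i),\qquad\theta_i\notin B_0+\langle\theta_1,\dots,\theta_{i-1}\rangle .$$
This is possible because the first two conditions define a subgroup of finite index in the non-compact group $P$. Put $B=B_0+\langle\theta_1,\dots,\theta_{20}\rangle$ and $m=[B:L]$. Then $2\theta_i\in B^\circ$.

The group $I=\langle p,\theta_1,\dots,\theta_{20}\rangle$ has order at most $n^{21}$ and satisfies $I\subseteq I^\circ$. Let $L'=I+(L\cap I^\circ)$. Then
$$(L')^\circ=I^\circ\cap(L+I)=L',\qquad[L:L\cap L']\leq n^{21}.$$
Let $\gamma$ and $(\gamma_v)$ be associated with $L'$ as above.

For a sum $\theta$ of distinct $\theta_i$, let $W_\theta$ be the multiple of $\pi(\theta)|_{\calH_B}$ that fixes $\gamma$. It is diagonal, with entries $\sigma(\theta,v)=\pm1$. If the sum is non-empty, then $\theta\notin B_0$, so $\tr W_\theta=0$ and $W_\theta\calH_{B_0}\perp\calH_{B_0}$. Expanding the projections $\prod_i(1\pm W_{\theta_i})/2$, we see that each of the $2^{20}$ joint eigenspaces has dimension $2^{-20}m$, and that a vector $y\in\calH_{B_0}$ has a component of norm $2^{-10}\|y\|$ in each. By \eqref{eq:ball} for $B_0$, every $\Pi_Bq$ has a non-zero component in each of them.

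Let $\Theta$ be the set of subset sums of $\theta_1,\dots,\theta_{15}$, and let $\calE$ be the range of the projection $\Pi=2^{-15}\sum_{\theta\in\Theta}W_\theta$. It is the sum of $32$ of these eigenspaces. Hence $\dim\calE=2^{-15}m$, and
\begin{equation}\label{eq:spread}
\Pi\,\Pi_Bq\ \text{ has at least $32$ non-zero coordinates, for all $q$ as in \eqref{eq:ball}.}
\end{equation}

\emph{Step 2: the window and the samples.} After a small perturbation within $\calH_B$, we may assume that $g$ satisfies Lemma \ref{lem:generic}. As in Step 1, choose $w_1\notin B$ and $w_2\notin B+\langle w_1\rangle$ with $2w_1,2w_2\in B^\circ$. Put $w_0=0$ and $w_3=w_1+w_2$. Define $i\oplus k$ by $w_i+w_k\equiv w_{i\oplus k}$ modulo $B^\circ$. For small distinct numbers $\alpha_1,\alpha_2,\alpha_3>0$, set
$$g'=g+\sum_{k=1}^3\alpha_k\pi(w_k)\gamma .$$
This lies in the $4m$-dimensional space $\calH_{B'}$, where $B'=\bigcup_i(w_i+B)$.

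Adjoining elements to $L$ one at a time and taking annihilators, we find an open subgroup $L_0\subseteq L$ of index between $M(\eta)$ and $nM(\eta)$. Apply Lemma \ref{lem:net} to $g'$ and $\Omega=B'\setminus(C+L)$. Let $R$ be a section of $B/L'$. Let $D\subseteq B^\circ$ be a set of four points on which $(\sigma(\cdot,w_1),\sigma(\cdot,w_2))$ takes all values in $\{\pm1\}^2$. Let $S'$ be the union of the set given by Lemma \ref{lem:net} and the sets $w_i+R+D$, $i=1,2,3$. Then $S'\in\calS$ and $S'\cap C=\emptyset$.

\emph{Step 3: the equations.} Suppose that $(f,h)\in\calK$ and that $\Delta=|V_{g'}f|^2-|V_{g'}h|^2$ vanishes on $S'$. Then $\Delta=0$ outside a subset of $B'$ of measure $2\eta$. Put
$$f_k=\Pi_B\pi(w_k)^*f,\qquad h_k=\Pi_B\pi(w_k)^*h,\qquad Q_{kl}=f_kf_l^*-h_kh_l^* .$$
For $z\in B$ we have $\sigma(z,w_k)=\pm1$ and
$$\pi(z)\pi(w_i)g'=\sum_{k=0}^3\sigma(z,w_k)\pi(w_k)\pi(z)y_{ik}.$$
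Here $y_{ii}=g$, while for $k\neq i$ the vector $y_{ik}$ is a unimodular multiple of $\alpha_{i\oplus k}\gamma$, with $y_{0k}=\alpha_k\gamma$. Therefore
$$\Delta(z+w_i)=\sum_{k,l}\sigma(z,w_{k\oplus l})\langle Q_{lk}\pi(z)y_{ik},\pi(z)y_{il}\rangle .$$
The inner products are constant on cosets of $B^\circ$. On each such coset, $\Delta(\cdot+w_i)$ is thus a combination of the four characters $\sigma(\cdot,w_k)$. It either vanishes identically or is non-zero on at least a quarter of the coset.

Call $z\in B$ \emph{good} if $\Delta$ vanishes on $z+w_i+B^\circ$ for all $i$. The points that are not good have measure at most $32\eta=2^{-30}$. The coefficient of the trivial character gives
\begin{equation}\label{eq:diag}
\Delta_gQ_{ii}(z)+\sum_{k\neq i}\alpha_{i\oplus k}^2\,\Delta_\gamma Q_{kk}(z)=0,\qquad i=1,2,3,
\end{equation}
for all good $z$ and, by the choice of $D$, for all $z\in R$. For $i=0$ and good $z$, the other coefficients give
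\begin{equation}\label{eq:cross}
\alpha_k\Re\langle Q_{0k}\pi(z)\gamma,\pi(z)g\rangle=-\alpha_j\alpha_l\Re\Delta_\gamma Q_{jl}(z),\qquad\{j,k,l\}=\{1,2,3\}.
\end{equation}

\emph{Step 4: the distant parts of $f$ and $h$ have small support.} Suppose that all points of $z+\Theta$ are good and that $\sigma(z,\theta_i)=-1$ for some $i\leq15$. This excludes a set of measure at most $2^{-14}$. Evaluate \eqref{eq:cross} at $z+\theta$, multiply by $\sigma(z,\theta)$ and average over $\theta\in\Theta$. The right side of \eqref{eq:cross} is $L'$-invariant, so it contributes zero. On the left,
$$\langle Q_{0k}\pi(z+\theta)\gamma,\pi(z+\theta)g\rangle=\sigma(z,\theta)\langle W_\theta Q_{0k}\pi(z)\gamma,\pi(z)g\rangle .$$
Hence $T=\Pi Q_{0k}$ satisfies $\Re\langle T\pi(z)\gamma,\pi(z)g\rangle=0$. This holds on at least half of each coset of $L'$, with at most $2^{-13}m$ exceptions. By \eqref{eq:spread} and Lemma \ref{lem:generic}(b),
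$$T\gamma_v=\langle\gamma_v,f_k\rangle\Pi f_0-\langle\gamma_v,h_k\rangle\Pi h_0$$
is non-zero for at most $(2^{-9}+2^{-13})m<m/400$ cosets. The vectors $\Pi f_0,\Pi h_0$ are independent by \eqref{eq:spread}. So for $k=1,2,3$ the joint support of $f_k$ and $h_k$ has fewer than $m/400$ elements.

\emph{Step 5: their contribution vanishes.} Let $Z$ be the set of good points outside the cosets in these three supports. Its measure exceeds $0.99$. On $Z$, equation \eqref{eq:diag} reads
$$\alpha_i^{-2}\Delta_gQ_{ii}=-\Delta_\gamma Q_{00},\qquad i=1,2,3 .$$
Lemma \ref{lem:generic}(a), applied to the differences of the operators $\alpha_i^{-2}Q_{ii}$, shows that they all equal a single operator $Q'$. The right side is $L'$-invariant. So for $u\in L'$ we have $\Delta_g(Q'-\pi(u)^*Q'\pi(u))=0$ on $Z\cap(Z-u)$. By the same lemma, $Q'$ commutes with $\pi(L')$, and is therefore diagonal.

Now use \eqref{eq:diag} at $z\in R$, divided by $\alpha_i^2$:
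$$\Delta_gQ'(z)+\Delta_\gamma Q_{00}(z)+2\,\frac{\alpha_1^2\alpha_2^2\alpha_3^2}{\alpha_i^4}\,\Delta_\gamma Q'(z)=0,\qquad i=1,2,3 .$$
Since the $\alpha_i$ are distinct, $\Delta_\gamma Q'=0$ on $R$. These values are the diagonal entries of $Q'$, so $Q'=0$. The same equation then shows that $Q_{00}$ has zero diagonal. As $p\in L'$, the operator $\pi(p)$ is diagonal, and
$$Af_0(p)-Ah_0(p)=\tr(\pi(p)Q_{00})=0 .$$
This contradicts \eqref{eq:ball}. Hence $\calK$ is removable.
\end{proof}

\section{Proof of Theorem A}\label{sec:proof}

To separate the clusters in Theorem \ref{thm:dyadic}, we split off a finite factor of $G$ and sample it on a different set for each point of a cluster. This requires two lemmas.

\begin{lemma}\label{lem:tensor}
Suppose that $(u,\Sigma_j)$ does phase retrieval in $L^2(F)$ for each $j\leq M$, and that $(g,S_1\cup\dots\cup S_M)$ does phase retrieval in $L^2(G')$. Then $(u\otimes g,\bigcup_j\Sigma_j\times S_j)$ does phase retrieval in $L^2(F\times G')$.
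\end{lemma}

\begin{proof}
Let $f,h$ have equal moduli on the given set, and put
$$b(x,y)=|\langle f,x\otimes y\rangle|^2-|\langle h,x\otimes y\rangle|^2 .$$
With one variable fixed, $b$ is a difference of squared moduli of two functionals in the other. The first hypothesis gives $b(x,\pi(z)g)=0$ for all $x$ and all $z\in\bigcup S_j$. The second then gives $b=0$. Polarization in each variable yields $ff^*=hh^*$.
\end{proof}

The next proof uses an elementary uncertainty principle to tolerate zeros of the ambiguity function. See \cite{Ba} for much finer results of this kind.

\begin{lemma}\label{lem:finite}
Let $F=F_1\times\dots\times F_r$ be abelian, with $5\leq\#F_i\leq N$ and $(1-N^{-2})^r\leq1/M$. There are $u\in L^2(F)$ and pairwise disjoint sets $\Sigma_1,\dots,\Sigma_M\subseteq F\times\wh F$ such that each $(u,\Sigma_j)$ does phase retrieval.
\end{lemma}

\begin{proof}
We use counting measures. Fix a non-trivial character $\xi_0$ of $F_i$, and prescribe
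$$|u_i|^2=\delta_0+1-\frac1{\#F_i}\sum_{\xi\in\{\xi_0,\overline{\xi_0}\}}\xi>0 .$$
Then $Au_i(0,\xi)=0$ exactly for $\xi\in\{\xi_0,\overline{\xi_0}\}$. For $x\neq0$, $Au_i(x,\xi)$ is a non-zero trigonometric polynomial in the phases of $u_i$. Choose the phases so that none of these vanishes. Then $Au_i$ has one or two zeros.

If $Q=ff^*-hh^*$ and $\Delta_{u_i}Q=0$, then by \eqref{eq:amb} $\tr(\pi(p)Q)\neq0$ for at most two points $p$. The operators $\pi(p)$ form an orthogonal basis for the Hilbert--Schmidt inner product, and $Q$ has rank at most $2$. So
$$\#F_i\,\|Q\|_{HS}^2=\sum_p|\tr(\pi(p)Q)|^2\leq4\|Q\|_{HS}^2 ,$$
and $Q=0$. By Lemma \ref{lem:tensor}, $u=u_1\otimes\dots\otimes u_r$ does phase retrieval with the full set $\Sigma=F\times\wh F$. The support of $Au$ has $k\leq\#\Sigma/M$ points.

Consider the operators $U_z=\pi(z)uu^*\pi(z)^*$, $z\in\Sigma$. Since $\tr(\pi(p)U_z)=\sigma(p,z)Au(p)$, they span a space of dimension $k$. By Lemma \ref{lem:rank}(ii), those indexed by $Z\subseteq\Sigma$ have rank $r(Z)\geq k\,\#Z/\#\Sigma$. Hence
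$$M(k-r(Z))\leq\#(\Sigma\setminus Z)\qquad\text{for all }Z\subseteq\Sigma .$$
By Edmonds' theorem \cite{Ed}, this inequality implies that the family $(U_z)$ contains $M$ bases of its span with disjoint index sets $\Sigma_1,\dots,\Sigma_M$. The values of $|V_uf(z)|^2=\langle U_zf,f\rangle$ on any $\Sigma_j$ determine those on $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem A]
(1)$\Rightarrow$(2). If $G$ is finite, each $Ag(p)$ is a non-zero polynomial in the real and imaginary parts of $g$. Choose $g$ for which none vanishes, take $S=P$, and use \eqref{eq:amb}. If $P$ is not periodic, apply Theorem \ref{thm:nonper}, which also gives the assertion on product sets. If $P$ is periodic and $2P$ is not relatively compact, apply Theorem \ref{thm:random}.

In the remaining case, $G$ is infinite, $2P$ is relatively compact, and $G$ has a finite exponent $n$. Take $x\in G$ of order $n$, and a character $\xi$ such that $\xi(x)$ has order $n$. Then $G=\langle x\rangle\times\ker\xi$, with $\ker\xi$ open and infinite. Repeating this and grouping the cyclic factors, we obtain for any $r$ a decomposition
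$$G=F_1\times\dots\times F_r\times G',\qquad5\leq\#F_i\leq4n .$$
Choose $r$ so that Lemma \ref{lem:finite} applies with $N=4n$ and $M=M_n$, and let $u,\Sigma_j$ be as given there. The group $G'$ satisfies the hypotheses of Theorem \ref{thm:dyadic} with the same $n$. We get a continuous window $g$ on $G'$ and a sampling set, which we split into sets $S_1,\dots,S_M$, each with at most one point in each coset of the open subgroup $L\subseteq G'\times\wh{G'}$. By Lemma \ref{lem:tensor}, $u\otimes g$ does phase retrieval with $S=\bigcup_j\Sigma_j\times S_j$. Since the $\Sigma_j$ are disjoint, $S$ has at most one point in each coset of the open subgroup $\{0\}\times L$. So it is uniformly discrete.

(2)$\Rightarrow$(3) is clear.

(3)$\Rightarrow$(1). The function $V_gg$ is continuous and square integrable, so it vanishes outside a $\sigma$-compact subgroup $P_0\subseteq P$. Suppose that there is $w\notin P_0$. Then $V_gg$ and $V_g(\pi(w)g)$ are nowhere simultaneously non-zero. So the non-zero orthogonal functions $g\pm\pi(w)g$ have transforms of equal modulus, contrary to (3). Hence $G$ and $\wh G$ are both $\sigma$-compact. The second property means that $G$ is metrizable, and so $G$ is second countable.
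\end{proof}

\section{Limitations of product sampling sets}\label{sec:limit}

The sampling sets in \cite{ACNPV} are Cartesian products. The obstruction found in that paper, which extends \cite{GL1}, shows that Theorem A cannot have this form for all groups, even discrete ones.

\begin{proposition}
Let $G$ be an infinite discrete abelian group of finite exponent. If $g\in L^2(G)$ and $\Lambda\times\Gamma$ is uniformly discrete, then $(g,\Lambda\times\Gamma)$ does not do phase retrieval in $L^2(G)$.
\end{proposition}

\begin{proof}
We may assume that $g\neq0$ and $\Lambda\neq\emptyset$. Since $\wh G$ is compact, $\Gamma$ is finite. So $\Gamma^\perp$ has finite index in $G$ and is infinite. As $g$ vanishes at infinity, there is $\lambda\in\Gamma^\perp$ for which $g(-t)$ and $g(\lambda-t)$ are linearly independent. The functions $f_\pm(t)=g(-t)\pm ig(\lambda-t)$ do not agree up to a phase. However, $|V_gf_+|=|V_gf_-|$ on $G\times\{\lambda\}^\perp\supseteq\Lambda\times\Gamma$, by \cite[Lemma 5.2]{ACNPV}.
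\end{proof}

For compactly supported signals this obstruction disappears. On a non-compact second countable group, one frequency suffices for all compact sets at once.

\begin{proposition}
Let $G$ be second countable and not compact. There are a continuous $g\in L^2(G)$ and a uniformly discrete $\Lambda\subseteq G$ such that compactly supported functions in $L^2(G)$ with equal STFT moduli on $\Lambda\times\{0\}$ agree up to a global phase.
\end{proposition}

\begin{proof}
Let $(\phi_k)\subseteq\calC_c(G)$ be dense in $L^2(G)$, with each term repeated infinitely often. Let $K_k\supseteq\operatorname{supp}\phi_k$ be increasing compact neighborhoods of $0$ whose interiors cover $G$. Choose $x_k$ so that $K_k-x_k$ misses $K_k$ and all the earlier sets $K_j-x_j$. Then $\Lambda=\{x_k\}$ is uniformly discrete. For small $\varepsilon_k>0$, the function $g=\sum_k\varepsilon_k\phi_k(\cdot+x_k)$ is continuous and square integrable. If $f$ has compact support, then $V_gf(x_k,0)=\varepsilon_k\langle f,\phi_k\rangle$ for all large $k$. The samples thus determine $|\langle f,\phi\rangle|$ for a dense set of $\phi$, and hence determine $ff^*$.
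\end{proof}

Our method does not decide when product sets suffice for the whole of $L^2(G)$ in the absence of a Euclidean factor.

\begin{question}
Which second countable LCA groups admit a window and a uniformly discrete set $\Lambda\times\Gamma$ that do phase retrieval in $L^2(G)$? Is $\mathbb Q_p$ one of them?
\end{question}

\end{document}
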